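# Constant Sampling Bounds for Stochastic Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-stage stochastic problem we choose an action $x\in X$, observe a random scenario, and then complete the solution at prices inflated by a factor of at most $\lambda$. The sample average approximation (SAA) method replaces the unknown distribution by independent samples. Charikar, Chekuri and Pál showed that $\mathrm{poly}(\lambda/\varepsilon)\log|X|$ samples give a $(1+\varepsilon)$ approximation, even for integer programs. In network design, this bound grows polynomially with the instance.

We prove that for stochastic Steiner tree in a metric of bounded doubling dimension, the size of the instance does not matter. Plain SAA gives a $(1+\varepsilon)$ approximation from a number of samples that depends only on $\varepsilon$, $\lambda$ and the dimension. Scenarios may have any number of arbitrarily correlated terminals. It follows that, for fixed $\lambda$, Euclidean stochastic Steiner tree has a polynomial time approximation scheme in the black-box model. Only constant factor approximations were known. We also show that the geometric assumption is needed: in general $n$-point metrics, every algorithm requires $n^{\Omega(1)}$ samples, even for $\lambda=2$ and constant $\varepsilon$.

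## 1 Introduction

Many plans must be made before the data on which they depend is known. The usual model for this is the two-stage program

$$\min_{x\in X} f(x)=c(x)+\mathbf E_\omega[q(x,\omega)].\tag{1}$$

Here $c(x)$ is the cost of a first-stage action, $\omega$ is a scenario drawn from a distribution $\pi$, and $q(x,\omega)$ is the cost of the cheapest recourse.

A central example is *stochastic Steiner tree*. A company can lay cable today at unit cost per unit length. Later it learns which set $S$ of sites must be connected, and it lays the missing cable at a price $\sigma\le\lambda$ per unit length. The company has only a black box that produces independent samples of $(S,\sigma)$.

The SAA method draws $\omega_1,\dots,\omega_N$ from the black box and minimizes

$$\hat f(x)=c(x)+\frac1N\sum_{i=1}^N q(x,\omega_i).\tag{2}$$

How large must $N$ be? Kleywegt, Shapiro and Homem-de-Mello [17] gave a bound in terms of $\log|X|$ and a variance. For a class of linear programs, Shmoys and Swamy [22] obtained bounds in which $\lambda$ replaces the variance. Charikar, Chekuri and Pál [10] proved that $O(\lambda^2\varepsilon^{-4}\log|X|\log\frac1\delta)$ samples suffice, with failure probability $\delta$, for any finite $X$. Their theorem transfers approximation algorithms for polynomially many scenarios to the black-box model.

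The factor $\log|X|$ matters for computation as well as for statistics. A dynamic program for (2) must keep a state for each scenario, so its running time is exponential in $N$. A polynomial sampling bound therefore does not transfer the dynamic programming schemes of geometric optimization, such as Arora's [2]. Exact solvers for stochastic Steiner tree also scale poorly with $N$ [18]. Sample bounds that are independent of the number of variables are known for suitably normalized convex problems [19], but their proofs rely on convexity.

Approximation algorithms for two-stage combinatorial problems were developed in [15, 21] and many later papers. The result closest to ours is boosted sampling, due to Gupta, Pál, Ravi and Sinha [14]. For rooted Steiner tree with a fixed inflation factor, it uses about $\lambda$ samples and turns a deterministic $\alpha$-approximation into a stochastic $(\alpha+2)$-approximation. In Euclidean space this gives $3+\varepsilon$. Gupta and Pál [13] gave a larger constant for the unrooted problem. Thus one could have a constant number of samples or a $(1+\varepsilon)$ guarantee, but not both. We know of no earlier approximation scheme for the Euclidean problem, even with explicitly listed scenarios.

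**Results:** We show that in bounded dimension one can have both.

* In a metric of doubling dimension $D$, SAA with $N_0(\varepsilon,\lambda,D)\log\frac1\delta$ samples is $(1+\varepsilon)$-optimal with probability $1-\delta$ (Theorem 6). The metric may be infinite, and the first-stage network is unrestricted.
* For fixed $D$ and $\lambda$, stochastic Steiner tree in $\mathbb R^D$, rooted or unrooted, has a polynomial time approximation scheme in the black-box model (Theorem 13). The scheme computes both stages.
* In general $n$-point metrics, $n^{\Omega(1)}$ samples are necessary (Theorem 15). So the polynomial bound of [10] cannot be made subpolynomial there, and $N_0$ must grow exponentially with $D$.

The value of $N_0$ given by our proof is very large, at least exponential in $\lambda/\varepsilon$. We do not obtain an approximation scheme when $\lambda$ is part of the input.

The proof of the sampling bound has three parts. First, the saving that a network brings to a scenario is close to a sum of local terms. Second, a few of the sampled scenarios locate almost all the terms that matter. Third, at most locations and scales, the useful part of the network acts like a single path along which travel is discounted at a constant rate. The last part draws on ideas from Jones's traveling salesman theorem [16] and from quantitative metric differentiation [3]. We prove the versions that we need.

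## 2 Preliminaries

Let $(V,d)$ be a metric space, and let $B(z,r)$ denote a closed ball. An *edge* $e=uv$ is a pair of points and has length $|e|=d(u,v)$. A *network* is a finite set of edges, and $c(x)$ is the total length of the network $x$. The set $X$ consists of all networks, and $0$ is the empty one.

A scenario is a pair $\omega=(S,\sigma)$, where $S\subseteq V$ is finite and nonempty. Its recourse cost is

$$q(x,\omega)=\sigma\cdot\inf\{c(y): S\text{ lies in one connected component of }x\cup y\}.$$

The rooted problem is the case in which all sets $S$ share a point. For a pseudometric $\rho$ on $V$, let $\mathrm{st}_\rho(S)$ be the infimum of the $\rho$-lengths of trees that contain $S$ and have vertices in $V$. Let $\mathrm{mst}(S)$ be the $d$-length of a minimum spanning tree of $S$. Recall that $\mathrm{st}_d(S)\le\mathrm{mst}(S)\le2\,\mathrm{st}_d(S)$. We assume the following.

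(A1) **Bounded Dimension.** Every ball can be covered by $2^D$ balls of half its radius.

(A2) **Bounded Inflation.** In every scenario, $1\le\sigma\le\lambda$.

(A3) **Finite Mean.** $\mathbf E[\mathrm{mst}(S)]<\infty$.

**Definition 1** *For a network $x$ and $\eta\in[0,1]$, let $d_{x,\eta}$ be the shortest path pseudometric in which each $e\in x$ has length $\eta|e|$ and every other edge keeps its length. The* saving *of $x$ on $S$ is $s(x,S)=\mathrm{st}_d(S)-\mathrm{st}_{d_{x,0}}(S)$.*

We have $q(0,\omega)-q(x,\omega)=\sigma s(x,S)$. Since a tree need not use an edge twice,

$$0\le s(x,S)\le\min\{c(x),\mathrm{mst}(S)\},\qquad 0\le \mathrm{st}_{d_{x,\eta}}(S)-\mathrm{st}_{d_{x,0}}(S)\le\eta\, c(x).\tag{3}$$

Let $Z^*=\inf f$. Because $\sigma\ge1$, we have $c(x)+q(x,\omega)\ge\mathrm{st}_d(S)$, and hence

$$\mathbf E[\mathrm{mst}(S)]\le2Z^*.\tag{4}$$

An *$r$-net* of a set is a maximal subset whose points are pairwise more than $r$ apart. Suppose that $Q$ is a finite subset of a metric space and that $\rho\le d$ is a pseudometric on $Q$. The *extension* of $\rho$ to the whole space is

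$$(u,v)\mapsto\min\Big\{d(u,v),\ \min_{p,p'\in Q}\big(d(u,p)+\rho(p,p')+d(p',v)\big)\Big\}.$$

It is the largest pseudometric that is at most $d$ and agrees with $\rho$ on $Q$.

**Fact 2 (Packing)** *Let $R\ge r$. A ball of radius $R$ contains at most $(4R/r)^D$ points that are pairwise at least $r$ apart. It also contains at most $(4R/r)^D$ edges of length at least $r$ of any minimum spanning tree.*

**Proof:** Cover the ball by $(4R/r)^D$ sets of diameter less than $r$. Two tree vertices in the same set are joined by tree edges shorter than $r$. So the longer tree edges form a forest on these sets. ■

**Fact 3 (Borchers and Du [7])** *For every metric $\rho$, finite set $S$ and integer $k\ge2$, there is a connected hypergraph on $S$ whose hyperedges $Z$ have at most $k$ points and satisfy $\sum_Z\mathrm{st}_\rho(Z)\le(1+1/\lfloor\log_2k\rfloor)\,\mathrm{st}_\rho(S)$.*

**Fact 4 (Light spanners [12, 8])** *For every finite $P\subseteq V$ and $\gamma>0$, there is a graph $H$ on $P$ of total length at most $C(\gamma,D)\,\mathrm{mst}(P)$ whose shortest path distance satisfies $d_H\le(1+\gamma)d$ on $P$.*

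**Fact 5 (see [9])** *(a) Let $\omega_i$ be i.i.d. and let $\xi_i$ be independent uniform signs. For any class of bounded functions $h$,*
$$\mathbf E\sup_h\Big|\sum_i (h(\omega_i)-\mathbf Eh)\Big|\le2\,\mathbf E\sup_h\Big|\sum_i\xi_ih(\omega_i)\Big|.$$
*(b) Consider functions of $N$ independent variables that change by at most $2w$ when one variable changes. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/(2Nw^2)}$. The expected maximum of $k$ such functions is at most their largest mean plus $w\sqrt{2N\ln k}$.*

As usual, we take suprema over $X$ to be measurable. This is immediate for finite $V$, and follows by continuity for $\mathbb R^D$.

## 3 Doubling Case

**Theorem 6** *For every $\varepsilon\in(0,1)$, $\lambda$ and $D$ there is an $N_0$ with the following property. If $\delta\le1/2$ and $N\ge N_0\log\frac1\delta$, then with probability at least $1-\delta$, every $x\in X$ satisfies*

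$$\big|(\hat f(x)-\hat f(0))-(f(x)-f(0))\big|\le\varepsilon f(x).$$

*On this event, every $\bar x\in X$ satisfies*

$$(1-\varepsilon)f(\bar x)\le(1+\varepsilon)Z^*+\big(\hat f(\bar x)-\inf\hat f\big).\tag{5}$$

*In particular, an exact minimizer of $\hat f$ is a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer of $f$.*

A union bound over a bounded list of networks cannot prove this, since a network makes separate choices at arbitrarily many locations. We show instead that these choices contribute almost *additively*. The union bound can then be taken one location at a time.

**Definition 7** *A set $W\subseteq\mathbb R^N$ is* $C$-simple *if it is a finite Minkowski sum $\sum_aW_a$, where $|W_a|\le C$, $W_a\subseteq[-w_a,w_a]^N$ and $\sum_aw_a\le C$.*

**Lemma 8** *For every $\varepsilon>0$ and $D$ there are $C$ and $m$ such that the following holds. Let $S_1,\dots,S_N$ satisfy $\mathrm{mst}(S_i)\le1$. Then there are $N^m$ $C$-simple sets such that, whenever $c(x)\le1$, the vector $(s(x,S_i))_{i\le N}$ is within $\ell_1$ distance $\varepsilon N$ of one of them.*

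We first derive the theorem from this lemma. The division into high and low scenarios is taken from [10].

**Proof of Theorem 6:** If $Z^*=0$, then almost every $S$ is a single point and the claim is trivial. Otherwise, call a scenario *high* if $\mathrm{mst}(S)>M=2\lambda Z^*/\varepsilon$, and *low* if not. We must compare the true and empirical means of $\sigma s(x,S)$.

By (4), a scenario is high with probability at most $\varepsilon/\lambda$. By Fact 5(b), with probability $1-\delta/2$ at most a $2\varepsilon/\lambda$ fraction of the samples are high. By (3), high scenarios then contribute between $0$ and $2\varepsilon c(x)$ to each mean.

Low scenarios contribute between $0$ and $\lambda M$ to each mean. If $c(x)>\lambda M/\varepsilon$, these two contributions differ by at most $\varepsilon c(x)$.

To treat the other networks, rescale so that $\lambda M/\varepsilon=1$. Now $c(x)\le1$, low scenarios have $\mathrm{mst}(S)\le1$, and $Z^*=\varepsilon^2/(2\lambda^2)$. Replace each high scenario by a single point, which has saving zero. Apply Lemma 8 to the sample with accuracy $\varepsilon'=\varepsilon Z^*/(8\lambda)$. Multiplying the $i$-th coordinate by $\sigma_i/\lambda$ preserves both simplicity and the $\ell_1$ bound.

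For a $C$-simple set $W$, Fact 5(b) gives

$$\mathbf E\max_{v\in W}|\langle\xi,v\rangle|\le\sum_a\mathbf E\max_{v\in W_a}|\langle\xi,v\rangle|\le C\sqrt{2N\ln(2C)}.$$

Changing one sign changes the maximum on the left by at most $2C$. Applying Fact 5(b) again, to the $N^m$ sets, we get

$$\frac1N\,\mathbf E_\xi\sup_{c(x)\le1}\Big|\sum_i\xi_i\sigma_is(x,S_i)\Big|\le\lambda\varepsilon'+\lambda C\,\frac{\sqrt{2\ln(2C)}+\sqrt{2m\ln N}}{\sqrt N}.$$

For $N_0$ large, this is at most $\varepsilon Z^*/4$. By Fact 5(a), the largest difference between the two low contributions has expectation at most $\varepsilon Z^*/2$. By Fact 5(b), it is at most $\varepsilon Z^*$ with probability $1-\delta/2$.

Altogether the two means differ by at most $3\varepsilon c(x)+\varepsilon Z^*\le4\varepsilon f(x)$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the first claim. For (5), apply that claim to $\bar x$ and to networks $x$ with $f(x)\to Z^*$. ■

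Lemma 8 rests on three geometric lemmas. We state them now, use them in Section 3.1, and prove them in Sections 3.2 and 3.3.

The first says that the Steiner cost is nearly a sum of local functions of the metric. Given $\varepsilon\in(0,1/10)$, call a metric $\rho$ on $V$ *admissible* if $\varepsilon d\le\rho\le d$.

**Lemma 9 (Locality)** *There is an $A=A(\varepsilon,D)\ge1$ such that every finite $S$ has a finite family of* blocks *with the following properties. Each block $b$ has a center $z_b\in S$, a radius $r_b$ that is an integer power of two, and a real function $g_b$ on admissible metrics. Write $B_b=B(z_b,\varepsilon r_b/3)$. For all admissible $\rho$ and $\rho'$:*

(L1) $\big|\mathrm{st}_\rho(S)-\sum_bg_b(\rho)\big|\le5\varepsilon\,\mathrm{mst}(S)$.

(L2) $g_b(\rho)-g_b(\rho')\le A\sup_{u,v\in B_b}\big(\rho(u,v)-\rho'(u,v)\big)$.

(L3) $\sum_br_b\le A\,\mathrm{mst}(S)$, *and any ball of radius $4r$ contains the centers of at most $A$ blocks of radius $r$.*

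The second says that a set with a short spanning tree looks like a single path at most locations and scales.

**Lemma 10 (Flatness)** *Let $P$ be a union of $m$ sets, each with $\mathrm{mst}\le1$. Let $R\ge1$ and $0<\gamma<1/10$. For each integer power of two $r\le R$, fix an $r$-net of $P$. Call $(z,r)$ a* cell *of radius $r$ if $z$ is in that net. There is a family of paths with vertices in $P$, and a family of* exceptional *cells, such that:*

(F1) *The total length of the paths and the total radius of the exceptional cells are at most $C(m,R,\gamma,D)$.*

(F2) *The distance along a path between two of its vertices $p,p'$ is at most $(1+\gamma)d(p,p')$.*

(F3) *For each cell $(z,r)$ that is not exceptional, one of the paths has length at least $r$ and has a vertex within $\gamma r$ of each point of $P\cap B(z,3r)$.*

The third says that the rate of travel along a path rarely changes from one scale to the next.

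**Lemma 11 (Differentiation)** *Let $\rho$ be a pseudometric on $\mathbb R$ with $\rho(s,t)\le|s-t|$, and let $0<\gamma<1$. For an interval $I$, let $a(I)$ be the $\rho$-distance between its ends divided by $|I|$. Every interval $I^*$ has a family of* irregular *dyadic subintervals, of total length at most $C(\gamma)|I^*|$, with the following property. Suppose $I\subsetneq I_0$ are dyadic subintervals of $I^*$ and no $I'$ with $I\subseteq I'\subsetneq I_0$ is irregular. Then*

$$\big|\rho(s,t)-a(I_0)|s-t|\big|\le5\gamma|I|\qquad\text{for all }s,t\in I.$$

### 3.1 Decomposing the Savings

**Proof of Lemma 8:** It suffices to take $\varepsilon<1/10$ and to obtain error $O(\varepsilon N)$. Throughout this proof, $O(\cdot)$ hides only absolute constants. Take $A$ from Lemma 9 and put

$$m=\lceil1/\varepsilon\rceil,\qquad\gamma=\varepsilon/A^2,\qquad K=64A/\varepsilon.$$

One more constant, $\theta>0$, is chosen at the end.

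Consider the blocks of all of $S_1,\dots,S_N$, keeping blocks of different indices distinct. The metric $\rho_x=d_{x,\varepsilon}$ is admissible. Put $s_b(x)=g_b(d)-g_b(\rho_x)$. By (L2), $0\le s_b(x)\le Ar_b$. By (L1) and (3), for $c(x)\le1$ and for every network $y$,

$$\Big|s(x,S_i)-\sum_{b\text{ of }S_i}s_b(x)\Big|\le11\varepsilon,\qquad\sum_{b\text{ of }S_i}s_b(y)\le c(y)+10\varepsilon.\tag{6}$$

So we need only approximate the sums of the $s_b(x)$. By (L3), errors of $O(A\gamma r_b)$ per block add up to $O(\varepsilon N)$. We call such errors *negligible*.

A $\rho_x$-shortest path between two points of $B_b$ has $d$-length at most $2r_b/3$. It therefore stays in $B(z_b,r_b)$, which we call the *ball of $b$*. By (L2), $s_b(x)$ depends only on the edges of $x$ that lie in this ball.

*Step 1: Far blocks.* For an edge $e$, let $r_i(e)$ be the least radius of a block of $S_i$ whose ball contains $e$, or $\infty$ if there is none. For a tuple $J\in\{1,\dots,N\}^m$, put

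$$x_i=\{e\in x: r_i(e)<r_j(e)\text{ for every entry }j\text{ of }J\}.$$

If $i$ and the entries of $J$ are independent and uniform, symmetry gives $\Pr[e\in x_i]\le1/(m+1)$. Hence for each $x$ with $c(x)\le1$ there is a $J$ with $\sum_ic(x_i)\le\varepsilon N$.

Let $P$ be the union of the sets $S_j$ indexed by this $J$. Call $b$ *far* if $d(z_b,P)>2r_b$. Suppose the ball of a block $b$ of $S_i$ contains an edge of $x\setminus x_i$. That edge also lies in a ball of radius at most $r_b$ centered in $P$, so $b$ is not far. Thus $s_b(x)=s_b(x_i)$ for every far block $b$ of $S_i$. By (6), the far blocks contribute $O(\varepsilon N)$ in total, and we drop them.

It remains to build one simple set for each $J$. This set must depend only on $J$ and $S_1,\dots,S_N$.

*Step 2: Special cells.* Apply Lemma 10 to $P$ with $R=2A$. Assign each remaining block $b$ to a cell $(z,r)$ with $r=2r_b$ and $d(z,z_b)\le2r$. The ball of $b$ then lies in $B(z,2.5r)$. By (L3), a cell receives at most $A$ blocks from each $S_i$.

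Call a cell *special* if it receives a block and either is exceptional or receives more than $\theta N$ blocks in all. By (F1) and (L3), the total radius of the special cells is at most $C(m,R,\gamma,D)+2A/\theta$.

For a special cell, fix a $\gamma r$-net of $B(z,3r)$. The *label* of $x$ at this cell is the list of $\rho_x$-distances between net points, rounded down to multiples of $\gamma r$. The number of labels is bounded in terms of $\gamma$ and $D$. If $x$ and $x'$ have the same label, then $|\rho_x-\rho_{x'}|\le5\gamma r$ on $B(z,3r)$. So $s_b(x)$ and $s_b(x')$ differ negligibly for every block $b$ of the cell.

For each label, choose one network $x'$ that has it. Form the vector whose $i$-th entry is the sum of $s_b(x')$ over the blocks of $S_i$ in the cell. These vectors make up one summand $W_a$, with $w_a=A^2r$.

*Step 3: Passing to a line.* Call the blocks of the other cells *flat*. Let $b$ be flat, let $(z,r)$ be its cell, and let $\Pi$ be the path given by (F3). Let $Q_b$ be the subpath between the first and last vertices of $\Pi$ in $B(z,4r)$. By (F2), it has length at most $9r$.

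Let $\rho_{x,b}$ be the extension to $V$ of the restriction of $\rho_x$ to the vertices of $Q_b$. Then $\rho_x\le\rho_{x,b}\le d$, so $\rho_{x,b}$ is admissible. Let $\mu_x(z,r)$ be the total length of the edges of $x$ that have an endpoint in $B(z,3r)$ at distance more than $\gamma r$ from $P$. We claim that

$$\rho_{x,b}(u,v)\le\rho_x(u,v)+8\gamma r+\mu_x(z,r)\qquad\text{for }u,v\in B_b.\tag{7}$$

Take a $\rho_x$-shortest path from $u$ to $v$. If none of its vertices is within $\gamma r$ of $P$, then all its discounted edges are counted in $\mu_x$. In that case $d(u,v)\le\rho_x(u,v)+\mu_x$. Otherwise, let $u'$ and $v'$ be its first and last vertices within $\gamma r$ of $P$. All discounted edges before $u'$ or after $v'$ are counted in $\mu_x$. By (F3), $u'$ and $v'$ are each within $2\gamma r$ of a vertex of $Q_b$. This proves (7).

An endpoint at distance $t$ from $P$ is counted only in cells with $\gamma r<t\le3r$. By packing, $\sum_{(z,r)}\mu_x(z,r)\le C_1$, where $C_1$ depends only on $\gamma$ and $D$.

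Put $\tilde s_b(x)=g_b(d)-g_b(\rho_{x,b})$, so that $0\le\tilde s_b(x)\le s_b(x)$. Each cell has at most $\theta N$ flat blocks. So by (7) and (L2), replacing $s_b$ by $\tilde s_b$ on all flat blocks costs a negligible error plus at most $AC_1\theta N$. Moreover, (L2) gives

$$\tilde s_b(x)-\tilde s_b(x')\le A\max_{p,p'\in Q_b}\big(\rho_{x'}(p,p')-\rho_x(p,p')\big).\tag{8}$$

Lay each path on the real line by arc length. Extend $\rho_x$ from its vertices to a pseudometric $\tilde\rho_x$ on that line. We use two nested systems of dyadic intervals, namely $2^j([0,1)+i)$ and $2^j([0,1)+i+(-1)^j/3)$ for $i,j\in\mathbb Z$. At length $2^j$, the endpoints of one system are at least $2^j/3$ away from those of the other. Hence $Q_b$ lies in an interval $I_b$ of one of the systems with $|I_b|=32r=64r_b$.

Take a separate copy of the line for each path and each system. Call the maximal intervals among the $I_b$ *top intervals*. Each $I_b$ meets its path and is at most 32 times as long as that path. So the top intervals have total length at most $L=130\,C(m,R,\gamma,D)$, which does not depend on $\theta$.

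*Step 4: Overloaded blocks.* Call a flat block $b$ of $S_i$ *overloaded* if $I_b\subseteq I_{b'}$ for more than $K$ flat blocks $b'$ of $S_i$. The union of the intervals of these blocks has measure at most $64A/K=\varepsilon$. Let $y_i$ be the union of their paths $Q_b$. Then $c(y_i)\le\varepsilon$.

For an overloaded $b$ and vertices $p,p'$ of $Q_b$, (F2) gives

$$\rho_{y_i}(p,p')\le\varepsilon(1+\gamma)d(p,p')\le\rho_x(p,p')+9\gamma r.$$

By (8), $\tilde s_b(x)$ is at most $s_b(y_i)$ plus a negligible error. By (6), the overloaded blocks contribute $O(\varepsilon N)$ in total, and we drop them.

Call the remaining flat blocks *live*. The intervals through a point are nested. So each point lies in the intervals of at most $K$ live blocks of each $S_i$.

*Step 5: Checkpoints.* For a dyadic subinterval $I$ of a top interval, let $n(I)\le KN$ be the number of live blocks with $I_b\supseteq I$. Call $I$ a *checkpoint* if it is a top interval, or if $\lfloor n(I)/(\theta N)\rfloor$ is larger than the same quantity for the parent of $I$. A point lies in at most $1+K/\theta$ checkpoints, so their total length is at most $(1+K/\theta)L$.

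Attach each live block $b$ to the smallest checkpoint that contains $I_b$. The definition of checkpoints gives the following property.

(C) Among the blocks attached to a checkpoint $I_0$ that have $I_b\ne I_0$, fewer than $\theta N$ have intervals through any one point.

Divide each checkpoint $I_0$ into $\lceil1/\gamma\rceil$ equal parts. The *label* of $x$ at $I_0$ is the list of $\tilde\rho_x$-distances between the ends of these parts, rounded down to multiples of $\gamma|I_0|$. The number of labels is bounded in terms of $\gamma$.

Apply Lemma 11 to $\tilde\rho_x$ on every top interval. Say that $x$ *spoils* a block $b$ attached to $I_0$ if some $I'$ with $I_b\subseteq I'\subsetneq I_0$ is irregular.

Suppose that $x$ and $x'$ have the same label at $I_0$ and that neither spoils $b$. Then $|\tilde\rho_x-\tilde\rho_{x'}|\le11\gamma|I_b|$ on $I_b$. If $I_b=I_0$, this follows from the label alone. Otherwise it follows from Lemma 11, since the two values of $a(I_0)$ differ by at most $\gamma$. By (8), $\tilde s_b(x)$ and $\tilde s_b(x')$ differ negligibly.

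For each label $\ell$, put $h_b(\ell)=\tilde s_b(x')$ for some $x'$ with label $\ell$ that does not spoil $b$. If there is no such $x'$, put $h_b(\ell)=0$. Form the vector whose $i$-th entry is the sum of $h_b(\ell)$ over the blocks of $S_i$ attached to $I_0$. As $\ell$ varies, these vectors make up one summand $W_a$. By Step 4 we may take $w_a=AK|I_0|$.

A spoiled block causes an error of at most $A|I_b|$. The blocks spoiled by one irregular interval $I'$ are all attached to the same checkpoint. By (C), their intervals have total length at most $\theta N|I'|$. So the spoiled blocks cause a total error of at most $A\,C(\gamma)L\,\theta N$.

Finally, choose $\theta$ so that $A\theta(C_1+C(\gamma)L)\le\varepsilon$. All errors then add up to $O(\varepsilon N)$. The summands from Steps 2 and 5 do not depend on $x$. Their sizes and the sum of the $w_a$ are bounded in terms of $\varepsilon$ and $D$. Their Minkowski sum is the required simple set for $J$. ■

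### 3.2 Locality of the Steiner Cost

An optimal tree may join two nearby terminals by a very long path. We first show that this can be repaired cheaply. Spanners of nearly minimum weight are known for planar graphs [1] and, with logarithmic stretch, for general graphs [4]. We need constant stretch in doubling metrics.

**Lemma 12** *For every $\varepsilon\in(0,1)$ there is a $\kappa=\kappa(\varepsilon,D)$ with the following property. Let $T$ be a minimum spanning tree of $S$, and let $Y$ be any spanning tree of $S$. There is a set $E\subseteq T$ with $c(E)\le\varepsilon c(Y)$ such that the ends of each $e\in T$ are joined in $Y\cup E$ by a path of length at most $\kappa|e|$.*

**Proof:** Start with $Y$ and scan $T$ in order of nondecreasing length. Add $e$ whenever its ends are more than $\kappa|e|$ apart in the current graph. Let $E_j$ be the set of added edges with lengths in $(5^{j-1},5^j]$. Let $H_j=Y\cup\bigcup_{i\le j}E_i$, with edges viewed as continuous segments. By considering the last edge added to a cycle, we obtain the following property.

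(G) A closed walk in $H_j$ that traverses some edge of $E_j$ exactly once has length more than $\kappa5^{j-1}$.

Put $K=400/\varepsilon$ and $R_j=K5^j$. We construct metric trees $Y_j$, each with a 1-Lipschitz map into $H_{j-1}$. The image of $Y_j$ will come within $H_{j-1}$-distance $R_j$ of every point of $S$. At the first scale, take $Y_j=Y$. If $|E_j|<500$, take $Y_{j+1}=Y_j$. Otherwise, we will ensure that

$$c(Y_{j+1})\le c(Y_j)-R_j|E_j|/200.\tag{9}$$

This suffices. By (9), the scales with $|E_j|\ge500$ contribute at most $200c(Y)/K=\varepsilon c(Y)/2$ to $c(E)$. Every added edge is shorter than $c(Y)/\kappa$, so the other scales contribute $O(c(Y)/\kappa)$.

Write $n=|E_j|\ge500$ and $R=R_j$. Root $Y_j$, and let $Y'$ consist of the root and all points that have a descendant at distance $R$. Every point of $Y_j$ is within $R$ of $Y'$. If $Y'$ has $k$ leaves other than the root, then $c(Y')\le c(Y_j)-kR$. So if $k\ge n/200$, we take $Y_{j+1}=Y'$.

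Suppose that $k<n/200$. For each $uv\in E_j$, choose two points of $Y'$ whose images are within $2R$ of $u$ and $v$. Join them by a *chord* of length at most $5R$, mapped to a walk that uses $uv$ once and otherwise stays in $H_{j-1}$. Call the $2n$ chord ends *marks*, counting multiplicity.

The tree $Y'$ is a union of at most $2k+1$ paths with disjoint, unbranched interiors. Assign each mark to a path that contains it. On each path, call a segment between consecutive marks a *gap* if its length is at least $6R$. The gaps divide the marks into *runs*. Split each run of at least 10 marks into *groups* of 10 to 19 consecutive marks. There are at most $n/5$ groups, and each spans a length of at most $108R$.

We claim that fewer than $3n/5$ chords have both ends in groups. If not, the multigraph formed by groups and chords has a subgraph of minimum degree at least 3. By (G), its girth exceeds $\kappa/(565K)$. For $t=\lfloor\kappa/(1200K)\rfloor$, there are then at least $2^t$ chords within $t$ steps of one group. The corresponding edges of $E_j$ lie in a ball of radius $O(Rt)$. Fact 2 bounds their number by $(O(Kt))^D$, which is a contradiction for large $\kappa$.

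It follows that more than $2n/45$ runs have fewer than 10 marks. At least $2n/45-(4k+2)\ge n/50$ of them have a gap on both sides. Delete the interiors of all gaps. Each of these runs now spans a component by itself. By (G), no chord has both ends in such a component.

Hence the chords contain a forest on the components with $n'\ge n/100$ edges. Complete this forest to a spanning tree on the components using gaps. Exactly $n'$ gaps are left unused. Form $Y_{j+1}$ from $Y'$ by adding the $n'$ chords and removing an open segment of length $6R$ from each unused gap.

The result is a tree of length at most $c(Y')-n'R$. Its image comes within $R+R+3R=R_{j+1}$ of every point of $S$. This proves (9). ■

**Proof of Lemma 9:** In this proof, *bounded* means bounded in terms of $\varepsilon$ and $D$. Put $k=2^{\lceil1/\varepsilon\rceil}$, $\varepsilon'=\varepsilon^2/k$ and $G=2\kappa(\varepsilon',D)/\varepsilon'$. Let $T$ be a minimum spanning tree of $S$, and fix one endpoint $u_e$ of each $e\in T$.

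A *link* is a set $Z\subseteq S$ with $2\le|Z|\le k$. Its *price* is $\mathrm{st}_\rho(Z)$, which is at least $\varepsilon\,\mathrm{diam}(Z)$. Here and below, diameters and distances refer to $d$. A link is *relevant* to $e\in T$ if $\mathrm{diam}(Z)\ge|e|$ and $Z\subseteq B(u_e,G|e|)$. A family of links *satisfies* $e$ if the ends of $e$ can be joined by steps of two kinds:

* a step between points of $S$ at distance less than $|e|$;
* a step between points of one link of the family that is relevant to $e$.

These notions do not depend on $\rho$. Let $\mathrm{loc}(\rho)$ be the least price of a family that satisfies every edge of $T$. We claim that

$$\mathrm{st}_\rho(S)\le\mathrm{loc}(\rho)\le\mathrm{st}_\rho(S)+5\varepsilon\,\mathrm{mst}(S).\tag{10}$$

Points at distance less than $|e|$ are joined in $T$ by edges shorter than $e$. By induction on length, a family that satisfies all of $T$ is therefore a connected hypergraph. This proves the first inequality.

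For the second, start with the family from Fact 3. Its price is at most $(1+\varepsilon)\mathrm{st}_\rho(S)$, so the diameters of its links sum to at most $2\,\mathrm{mst}(S)/\varepsilon$. Choose a spanning tree $Y$ of $S$ in which each edge $e'$ lies in a link $Z(e')$ of the family. Then $c(Y)\le2k\,\mathrm{mst}(S)/\varepsilon$. Add the following edges as two-point links:

* all $e'\in Y$ with $|e'|\le\varepsilon'\,\mathrm{diam}(Z(e'))$;
* the set $E$ given by Lemma 12 with accuracy $\varepsilon'$.

Each of these two additions costs at most $2\varepsilon\,\mathrm{mst}(S)$. Every $e'\in Y\cup E$ now lies in a link of diameter at most $|e'|/\varepsilon'$. Consider the path that Lemma 12 gives for $e\in T$. Each of its edges is either shorter than $e$ or lies in a link relevant to $e$. So the family satisfies $e$, which proves (10).

Call two edges of $T$ *adjacent* if some link is relevant to both. If $e$ and $e'$ are adjacent, their lengths differ by a factor of at most $2G$, and $d(u_e,u_{e'})\le G(|e|+|e'|)$. We break up this adjacency graph by shifting and ball growing.

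Classify the edges by $\lfloor\log_{2G}|e|\rfloor$ modulo $\lceil1/\varepsilon\rceil$, and discard the class of least total length. Within each remaining component, the ratio of any two lengths is bounded.

Now take a remaining edge $e$. By Fact 2, the edges within $t\ge1$ adjacency steps of $e$ have total length at most $Ct^D|e|$, with $C$ bounded. So for some bounded $t$, the edges at exactly $t+1$ steps have at most $\varepsilon$ times the length of those within $t$ steps. Make the latter a block $b$ with center $z_b=u_e$, and discard the former. Repeat on what remains.

The discarded edges have total length at most $2\varepsilon\,\mathrm{mst}(S)$. No link is relevant to edges of two different blocks. Each block consists of a bounded number of edges, whose lengths are within a bounded factor of that of its starting edge $e$.

Let $g_b(\rho)$ be the least price of a family that satisfies the edges of $b$. An edge, viewed as a link, satisfies itself. Therefore

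$$\sum_bg_b(\rho)\le\mathrm{loc}(\rho)\le\sum_bg_b(\rho)+2\varepsilon\,\mathrm{mst}(S).$$

Together with (10), this gives (L1).

An optimal family for $g_b(\rho')$ uses only relevant links and costs at most the total length of $b$. So it has a bounded number of links. For each such link $Z$, a nearly optimal $\rho'$-tree can be chosen with at most $2k$ edges and within distance $k\,\mathrm{diam}(Z)/\varepsilon$ of $Z$.

Choose a power of two $r_b$, with $r_b/|e|$ bounded, so that $B_b$ contains $e$ and all such trees. Evaluating the same trees under $\rho$ gives (L2). The starting edges of the blocks are distinct edges of $T$, so (L3) follows from Fact 2. ■

### 3.3 Flatness and Differentiation

**Proof of Lemma 10:** Join points of $P$ that are at distance at most $3R$. This gives at most $m$ components, each with $\mathrm{mst}\le m(1+3R)$. Each ball $B(z,3r)$ meets only one component. We may therefore treat the components separately and assume that $\mathrm{mst}(P)\le m(1+3R)$. Below, $C$ denotes constants that depend on $m,R,\gamma,D$.

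Take $H$ from Fact 4, so that $c(H)\le C$, and view its edges as continuous segments. Take a shortest path tree of $H$ from a root $o$. Partition the tree into paths by continuing the edge that enters each vertex towards a deepest descendant of that vertex. These are edge-disjoint shortest paths of $H$. So their total length is at most $C$, and (F2) holds.

Consider a cell $(z,r)$. If $d_H(z,o)\le r$, declare it exceptional. By packing, these cells have total radius at most $C$. Otherwise let $w$ be the point of the tree at distance $r$ above $z$, and let $\Pi$ be the path that enters $w$ from above. By construction, $\Pi$ continues for a length of at least $r$ below $w$.

If $w$ is within $10r$ of an end of $\Pi$, declare the cell exceptional. For each $\Pi$ and each $r\le c(\Pi)$, at most $C$ cells are of this kind. So their total radius is at most $C\sum_\Pi c(\Pi)$.

Of the remaining cells, call $(z,r)$ *branching* if some $p\in P\cap B(z,3r)$ has $d_H(p,\Pi)>\gamma r$. Declare these exceptional too. Every other cell satisfies (F3), because a point of $\Pi$ nearest to a vertex of $H$ is itself a vertex.

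To count the branching cells, let $\Phi(t)$ be the infimum of $\sum\mathrm{diam}_H(U)$ over finite covers of $H$ by sets $U$ of $d_H$-diameter at most $t$. The function $\Phi$ is nonincreasing, and $0\le\Phi\le c(H)$.

For a branching cell, let $\Pi_0$ be the part of $\Pi$ of length $20r$ centered at $w$. Let $\Pi_1$ be the initial part, of length $\gamma r/2$, of a shortest path from $p$ to $w$. These are two shortest paths at distance more than $\gamma r/2$ from each other. Both lie within $10r$ of $w$, since $d_H(p,w)\le5r$.

Take any cover by sets of diameter at most $\gamma r/8$. The sets that meet $\Pi_0\cup\Pi_1$ have total diameter at least $20r+\gamma r/2$. Their union has diameter at most $20r+\gamma r/4$. Replacing them by their union thus saves $\gamma r/4$.

We can do this simultaneously for cells of radius $r$ whose centers are more than $30r$ apart. So if $n_r$ is the number of branching cells of radius $r$, packing gives

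$$rn_r\le C\big(\Phi(\gamma r/8)-\Phi(21r)\big).$$

Summed over powers of two, the differences on the right total at most $\lceil\log_2(168/\gamma)\rceil\,c(H)$. This proves (F1). ■

**Proof of Lemma 11:** We have $0\le a\le1$. If $\mathcal P$ is a finite partition of $I$ into intervals, the triangle inequality gives $\sum_{I'\in\mathcal P}|I'|a(I')\ge|I|a(I)$. Hence

$$\sum_{I'\in\mathcal P}|I'|\big(a(I')-a(I)\big)^2\le\sum_{I'\in\mathcal P}|I'|a(I')^2-|I|a(I)^2.\tag{11}$$

Define *stopping* intervals recursively. The interval $I^*$ is stopping. If $I$ is stopping, then so are its maximal dyadic subintervals $I'$ with $|a(I')-a(I)|>\gamma$.

Fix a finite depth, and consider the stopping intervals down to that depth. Apply (11) to each one, using a partition that includes its immediate stopping descendants. These are successive refinements of a partition of $I^*$, so the right sides sum to at most $|I^*|$. Letting the depth grow, we see that the stopping intervals have total length at most $(1+\gamma^{-2})|I^*|$.

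Let $h=\lceil\log_2(1/\gamma)\rceil$. Call an interval irregular if it is stopping or has a stopping descendant at most $h$ levels below it. The irregular intervals have total length at most $2^{h+1}(1+\gamma^{-2})|I^*|$.

Let $I$ and $I_0$ be as in the statement. Then $I_0$, $I$ and the $2^h$ equal parts of $I$ all have the same smallest stopping interval containing them. So their values of $a$ are within $\gamma$ of a single number $\alpha$.

Let $s$ and $t$ be ends of such parts. Summing over the parts between them gives $\rho(s,t)\le(\alpha+\gamma)|s-t|$. Summing over the other parts gives

$$\rho(s,t)\ge(\alpha-\gamma)|I|-(\alpha+\gamma)(|I|-|s-t|)\ge\alpha|s-t|-2\gamma|I|.$$

Rounding general points to the nearest such ends adds an error of at most $2\gamma|I|$. Replacing $\alpha$ by $a(I_0)$ adds at most $\gamma|I|$. ■

## 4 Approximation Schemes and SAA

Let $V=\mathbb R^D$, which has doubling dimension $O(D)$. In the Euclidean problem, the recourse may attach to any point of a first-stage segment. That is, $q(x,\omega)$ is now the infimum of our earlier recourse cost over all subdivisions of $x$.

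For finitely many scenarios, a single subdivision comes arbitrarily close to all these infima. So Lemma 8 remains true. The first part of (3) and inequality (4) also remain true, and hence so does Theorem 6. We count arithmetic operations on real numbers at unit cost.

**Theorem 13** *Fix $D,\lambda,\varepsilon$ and $\delta$. There is a randomized algorithm that draws a constant number of scenarios and outputs a network $\bar x$ in time polynomial in their total size. A second randomized polynomial time algorithm computes a recourse for $\bar x$ in any given scenario. With probability at least $1-\delta$ over the choice of $\bar x$, the resulting policy has expected cost at most $(1+\varepsilon)Z^*$.*

Both stages use the same dynamic program. A *colored network* is a finite graph on points of $\mathbb R^D$, possibly with parallel edges, in which each edge carries a nonempty set $\Gamma\subseteq\{1,\dots,N\}$ of colors. It is *feasible* if each $S_i$ is connected by the edges that carry color $i$.

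An edge $uv$ with colors $\Gamma$ has price $p_\Gamma(u,v)$. We require each $p_\Gamma$ to be a pseudometric that is at most the Euclidean distance and is computable in polynomial time.

**Lemma 14** *Fix $D$, $N$ and $\varepsilon$. We are given $S_1,\dots,S_N$ and numbers $\nu$ and $\Lambda$. Suppose some feasible colored network $U$ has at most $\nu$ vertices and edges, and length at most $\Lambda$. Suppose also that every subdivision of $U$ has price at most $p_0$. Then, in time polynomial in $\nu$ and the input size, we can find a feasible colored network of expected price at most $p_0+\varepsilon\Lambda$.*

### 4.1 Solving the Two Stages

**Proof of Theorem 13:** It suffices to obtain the result with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Draw $N$ scenarios as in Theorem 6, and let $n=\sum_i|S_i|$. Use the prices

$$p_\Gamma(u,v)=\min\Big\{1,\sum_{i\in\Gamma}\sigma_i/N\Big\}\cdot d(u,v).$$

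Given a feasible colored network, let $x$ consist of the edges for which this minimum is 1. Then $\hat f(x)$ is at most the price of the network.

Conversely, take a network $x$ with recourses $y_1,\dots,y_N$, subdivided so that all attachments are at vertices. Each $x\cup y_i$ contains a tree spanning $S_i$ that consists of fewer than $2|S_i|$ edge-disjoint paths. Give the edges of $x$ weight zero, and give the other edges of $x\cup\bigcup_iy_i$ their lengths.

Replace each path by a shortest path with the same ends in this weighted graph. Break ties by a small generic positive perturbation, so that any two paths that meet do so in a single subpath. Color each edge by the scenarios whose paths use it. The result is feasible, and its price is at most $c(x)+\frac1N\sum_i\sigma_ic(y_i)$.

Only $O(n^2)$ vertices are ends of paths or ends of pairwise intersections. Every other vertex has two edges with the same colors, and we shortcut it. So there are colored networks with polynomially many vertices and edges whose prices are arbitrarily close to $\inf\hat f$.

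The length of a colored network is at most $N$ times its price. Also,

$$\frac1{2N}\sum_i\mathrm{mst}(S_i)\le\inf\hat f\le\sum_i\mathrm{mst}(S_i).$$

Apply Lemma 14 with $\Lambda=2N\sum_i\mathrm{mst}(S_i)$ and accuracy $\varepsilon\delta/(4N^2)$. We obtain $\bar x$ with

$$\mathbf E[\hat f(\bar x)-\inf\hat f]\le\varepsilon\delta\,\mathbf E[\inf\hat f]\le\varepsilon\delta Z^*.$$

By Markov's inequality and (5), $f(\bar x)\le(1+O(\varepsilon))Z^*$ with probability at least $1-2\delta$.

For the recourse in a scenario $(S,\sigma)$, use one color. Let the price of $uv$ be the distance from $u$ to $v$ when travel along $\bar x$ is free. This is a shortest path computation in which the segments of $\bar x$ serve as nodes.

Contracting the components of $\bar x$ shows that a nearly optimal recourse $y$ needs only $O(|S|+|\bar x|)$ edges. Let $U$ be $\bar x\cup y$, with $\bar x$ subdivided at the attachments. Its length is at most $\Lambda=c(\bar x)+\mathrm{mst}(S)$, and each of its subdivisions has price at most $c(y)$. Lemma 14, with accuracy $\varepsilon/\lambda$, gives a recourse of expected cost at most $q(\bar x,\omega)+\varepsilon\Lambda$. By (4), the average excess is $O(\varepsilon)Z^*$. ■

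### 4.2 The Dynamic Program

This is an adaptation of Arora's randomly shifted dissection and patching argument [2].

**Proof of Lemma 14:** Constants in $O(\cdot)$ may depend on $D$ and $N$. Scale so that $\Lambda=\nu$. Components of $U$ have diameter at most $\Lambda$, so groups of scenarios that are farther apart than this can be solved separately. We may thus assume that $U$ lies in $[0,2^h]^D$, with $2^h=O(\nu)$. Translate everything by a uniform random vector in $[0,2^h)^D$, and dissect $[0,2^{h+1}]^D$ dyadically down to unit cubes.

Subdivide $U$ wherever it crosses a hyperplane of the unit grid. The expected number of crossings is $O(\nu)$. Round all vertices to a finer grid of constant spacing $\tau$. In doing so, keep each crossing in the relative interior of its unit facet, and every other vertex in the interior of its unit cube. Each terminal will be joined to its rounded position by an edge of all colors. These changes cost $O(\tau\nu)$ in expectation.

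Fix a large constant $k$. In each grid hyperplane, process the $(D-1)$-dimensional dyadic faces $F$ in order of increasing side. If $F$ has side 1, let $Z(F)$ be its set of crossings. Otherwise, let $Z(F)$ consist of the *survivors* of the children of $F$.

* If $|Z(F)|\le k$, all of $Z(F)$ survives.
* Otherwise just one point survives. We define the *hub* of $F$ to be a minimum spanning tree of $Z(F)$, carrying all colors.

If $F$ has side $2^j$, its hub has length $O(2^j|Z(F)|^{1-1/D})$. We buy the hub, once for each side, only if $F$ is a facet of a cube of the dissection.

Condition on the whole translation except its integer part in the direction normal to $F$. This fixes all hubs parallel to $F$ relative to $U$. The hub of $F$ is then bought with probability $2^{-j}$. The sum of $|Z(F)|-1$ over all hubs is at most the number of crossings. So the expected price of the bought hubs is $O(k^{-1/D}\nu)$. Choose $\tau$ and $k$ so that all the extra costs total at most $\varepsilon\Lambda$.

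The *interface* of a cube is the set of survivors of its facets. It has at most $2Dk$ points. Assemble the network from the unit cubes upwards. At each cube, glue the children along common interface points and add the hubs of the cube's facets.

The result is feasible. Indeed, the two copies of a crossing are joined through hubs to the same survivor of the largest facet that contains the crossing. The two cubes that share this facet are siblings, so they are glued at that survivor.

A dynamic program finds a network that is at least as cheap. A *state* of a cube consists of at most $2Dk$ grid points and, for each color, a partition of these points. Classes connected to a terminal of that color are marked.

A transition chooses states for the children, buys colored edges among their points, and merges classes accordingly. It then retains at most $2Dk$ of the points. In a unit cube, we start instead from all its grid points, of which there are constantly many. At the root, no points are retained. A marked class may disappear only if it is the only marked class of its color and the cube contains all terminals of that color.

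Every complete run yields a feasible network, and the network assembled above gives one such run. There are polynomially many cubes, grid points, states and transitions. ■

## 5 From Doubling to General Metrics

Without (A1), the number of samples must be polynomial in the size of the metric, whatever the running time.

**Theorem 15** *There is an $\varepsilon_0>0$ and an infinite family of $n$-point metrics with the following property. Suppose an algorithm returns a $(1+\varepsilon_0)$-approximate minimizer of $f$ with probability at least $1/2$, for every distribution of rooted scenarios with $\sigma=2$. Then it needs $n^{\Omega(1)}$ samples.*

An $n$-point metric has doubling dimension at most $\log_2n$. So $N_0$ in Theorem 6 must be $2^{\Omega(D)}$ for small $\varepsilon$ and $\lambda\ge2$.

We hide a $k$-bit message in the distribution. Each scenario reveals one bit, while any good network reveals most of them. The construction combines the Steiner gadget of Bern and Plassmann [6] with one proof of proximity per message bit, as in the relaxed locally decodable codes of [5].

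**Fact 16 (PCPs of proximity [11, Section 9])** *There is a $\gamma_0>0$ such that every satisfiable Boolean circuit can be converted into a 3-CNF of polynomial size, on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every extension of an input at relative Hamming distance $t$ from the accepted set violates at least a $\gamma_0t$ fraction of the clauses.*

**Corollary 17** *For each $k$ there is a code $w:\{0,1\}^k\to\{0,1\}^m$ with $m=k^{O(1)}$ and minimum distance $\Omega(m)$, together with 3-CNFs $\varphi_{j,\beta}$ for $j\le k$ and $\beta\in\{0,1\}$. The formulas share $m$ variables. Each has $O(m)$ private variables, and uses every variable $O(1)$ times. Moreover:*

1. *If $a_j=\beta$, then $w(a)$ extends to a satisfying assignment of $\varphi_{j,\beta}$.*
2. *Every extension of a string at Hamming distance $\Delta$ from $\{w(a):a_j=\beta\}$ violates $\Omega(\Delta)$ clauses of $\varphi_{j,\beta}$.*

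**Proof:** Take a linear code of length $m_0=O(k)$ and constant relative distance. Apply Fact 16 to the circuit that accepts the codewords whose $j$-th message bit is $\beta$. By repeating clauses, arrange that all $2k$ formulas have between $t$ and $2t$ clauses, for some $t=k^{O(1)}$.

Let $w(a)$ consist of $t$ copies of the codeword of $a$. In each formula, make all variables private and repeat every clause $m_0$ times. Then add clauses that equate each shared variable with the corresponding input variable. Property 1 is clear, and Property 2 follows from the triangle inequality.

Finally, apply the expander replacement of Papadimitriou and Yannakakis [20] to the private variables. It bounds their occurrences with a linear increase in size. For each setting of the shared variables, it preserves the minimum number of violated clauses. ■

**Proof of Theorem 15:** Take a root $o$ and a vertex for each literal, adjacent to $o$. Each formula gets its own terminals: one for each of its variables, adjacent to the two literals, and one for each clause, adjacent to the literals of the clause. Adjacent points are at distance 1, and all other pairs are at distance 2. There are $n=k^{O(1)}$ points.

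For $a\in\{0,1\}^k$, the distribution $\pi_a$ picks $j$ uniformly. It asks to connect $o$ to the terminals $T_j$ of $\varphi_{j,a_j}$, with $\sigma=2$. Let $p_j$ be the number of private variables of this formula. Joining $o$ to the true literals of $w(a)$ in the first stage shows that

$$Z^*\le m+2\,\mathbf E_j[|T_j|+p_j]=O(m).$$

Let $f(x)\le(1+\varepsilon_0)Z^*$. Let $L$ be the set of shared literals touched by $x$, so that $|L|\le c(x)$. Let $n_0$ and $n_2$ count the shared variables with no literal and with both literals in $L$. Let $v\in\{0,1\}^m$ follow $L$ on the other shared variables and be zero on these. Note that $v$ depends only on $x$.

Let $x_j$ be the set of edges of $x$ that touch a terminal or a private literal of $\varphi_{j,a_j}$. Then $\mathbf E_j\,c(x_j)\le2c(x)/k$. Take an optimal recourse $y$ for scenario $j$. Contract $o$ and all vertices touched by $x\setminus x_j$ into a single root. The set $y\cup x_j$ then contains a tree joining $T_j$ to this root.

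Charge each vertex of the tree for the edge to its parent. A terminal is charged 2 unless that edge goes to an adjacent literal. Such a literal is either in $L$ or is itself charged at least 1. So there is a set $L_j$ of literals, disjoint from $L$, such that every terminal in $T_j$ has a neighbor in $L\cup L_j$, and

$$c(y)+c(x_j)\ge|T_j|+|L_j|.$$

Let $e_j\ge n_2$ count the variables with both literals in $L\cup L_j$. Then $|L|=m-n_0+n_2$ and $|L|+|L_j|=m+p_j+e_j$. Hence $|L|+2|L_j|\ge m+2p_j+n_0+e_j$, and so

$$f(x)\ge Z^*+\mathbf E_j[n_0+e_j]-O(m/k).$$

For each variable, make one of its literals in $L\cup L_j$ true. This assignment violates $O(e_j)$ clauses and differs from $v$ in at most $n_0+e_j$ shared variables. By Corollary 17, $v$ is within distance $O(n_0+e_j)$ of a codeword whose $j$-th message bit is $a_j$.

The average of these distances is $O(\varepsilon_0+1/k)\,m$. For small $\varepsilon_0$ and large $k$, at least $0.9k$ of them are below half the minimum distance of the code. So the codeword nearest to $v$ has a message that agrees with $a$ in at least $0.9k$ positions.

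Now let $a$ be uniformly random. After $k/2$ samples, at least $k/2$ bits of $a$ are still independent and uniform. Any guess therefore agrees with $a$ in $0.9k$ positions with probability $e^{-\Omega(k)}$. Thus more than $k/2=n^{\Omega(1)}$ samples are needed. ■
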